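# Optimality and Failure of (s, S) Policies in Multi-Period Inventory Control Models with Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a finite-horizon, single-item inventory model with independent bounded demands, bounded storage, convex holding and backorder costs, and a fixed ordering cost $K$. The retailer minimizes the expectation of a convex nondecreasing function $U$ of total cost, or imposes a Conditional Value at Risk (CVaR) constraint. The parameters of an $(s,S)$ policy may depend on the costs incurred so far. We prove that such policies are optimal in all instances if and only if $U$ is affine or exponential. For every other $U$ there are non-stationary $T$-period instances in which they lose a fixed multiple of $KT$, the largest possible order. At every confidence level, they can all violate a feasible CVaR constraint. In contrast, if the retailer may make zero-mean side bets, $(s,S)$ ordering is optimal for every $U$ and is found by dynamic programming. A two-period example with identically distributed demands and linear costs illustrates the failure.

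**Keywords:** Inventory control; $(s,S)$ policy; $K$-convexity; Conditional Value at Risk constraints; Dynamic programming

## 1 Introduction

The optimality of $(s,S)$ policies is a basic result of inventory theory. A retailer who pays a fixed charge per order and minimizes expected cost should order up to $S$ when stock is below $s$, and otherwise wait. In this paper we determine how far this result extends to a retailer who is averse to risk in the total cost.

We first review the related work. Scarf [15] proved the risk-neutral result by introducing $K$-convexity. Bouakiz and Sobel [3] obtained base-stock policies under exponential utility. Chen, Sim, Simchi-Levi and Sun [4] study utility of consumption, of which utility of terminal wealth is a limiting case. They show that wealth-dependent base-stock policies are optimal without fixed costs, and that $(s,S)$ policies are optimal with fixed costs under exponential utility. They leave open the case of fixed costs and general concave utility. Ahmed, Cakmak and Shapiro [1] obtain $(s,S)$ policies for nested coherent risk measures, a class that does not include the CVaR of total cost.

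That criterion is usually handled by combining the formula of Rockafellar and Uryasev [14] with a state variable for accumulated cost, as in Bäuerle and Ott [2]. Pflug and Pichler [11] and Chow, Tamar, Mannor and Pavone [5] use a risk level as the additional state. Hau, Delage, Ghavamzadeh and Petrik [9] show that the resulting recursion need not give the optimal CVaR; see also [6, 8]. Rigter, Duckworth, Lacerda and Hawes [12] compute policies for inventory instances numerically.

Our starting point is the work of Zhang, Xu and Wu [16], who minimize expected inventory cost subject to Value at Risk or CVaR constraints. Their ordering costs are convex, and all orders are fixed before the season. They recall Scarf's theory and close by asking for a dynamic programming treatment of risk-constrained inventory control. We consider adaptive orders with a fixed charge and ask whether Scarf's theory survives such a constraint.

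The contributions are as follows, under the assumptions of Section 2.

- Among convex nondecreasing disutilities on $\mathbb R$, only the affine and exponential ones make $(s,S)$ policies optimal in all instances. For each of the others, the worst-case loss has order $KT$ (Theorem 4.1). The instances have time-varying costs and demand distributions. This answers the question left in [4] negatively, in its terminal wealth form.
- A feasible CVaR constraint can exclude every $(s,S)$ policy, even a randomized one (Theorem 4.2).
- The only obstruction is non-convexity of the value function in accumulated cost. Zero-mean side bets remove it, and then $(s,S)$ ordering is optimal for every convex nondecreasing disutility (Theorem 3.1).

The observation that indivisibilities can make a risk-averse agent gamble is due to Ng [10]. Our proof of Theorem 3.1 uses, as [1] does, the preservation of $K$-convexity under maxima.

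Section 2 sets up the model. Section 3 treats the case with side bets and Section 4 the case without them. Section 5 gives a numerical example.

## 2 The model

### 2.1 Introduction to a model with fixed ordering cost

In period $t=1,\dots,T$ the retailer observes the stock $x_t$ and raises it to a level $y_t\in[x_t,\bar y]$. Demand $\xi_t$ then occurs, and shortages are backordered. Writing $w_t$ for the accumulated cost, we have

$$x_{t+1}=y_t-\xi_t,\qquad w_{t+1}=w_t+K\mathbf 1\{y_t>x_t\}+f_t(y_t,\xi_t).$$

The initial values $x_1\le\bar y$ and $w_1\in\mathbb R$ are part of the instance. The total cost is $J=w_{T+1}$. A policy may use the whole history and may randomize.

**Assumption 2.1** *The demands are independent and take values in $[0,\bar d]$. Each $f_t$ is continuous, and is convex in its first argument.*

Linear purchase costs $c_t$ can be absorbed into $f_t$ and $w_1$. Indeed, with $c_{T+1}=0$,

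$$\sum_t c_t(y_t-x_t)=\sum_t\big[(c_t-c_{t+1})y_t+c_{t+1}\xi_t\big]-c_1x_1 .$$

For $\beta\in(0,1)$, the risk-constrained problem is

$$\min\ E[J]\quad\text{s.t.}\quad \mathrm{CVaR}_\beta(J):=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac{E(J-\alpha)_+}{1-\beta}\Big\}\le\mu. \tag{2.1}$$

For fixed $\alpha$, its Lagrangian is a special case of

$$\min\ E[U(J)], \tag{2.2}$$

where $U:\mathbb R\to\mathbb R$ is convex and nondecreasing. We call $U$ *exponential* if $U(w)=a+be^{\lambda w}$ with $b,\lambda>0$.

### 2.2 Cost-dependent (s, S) policies

**Definition 2.1** *An $(s,S)$ policy selects numbers $s_t\le S_t$ in each period. It orders up to $S_t$ if $x_t<s_t$, and otherwise does not order. The pair $(s_t,S_t)$ may depend on $t$, on the fixed charges and the charges $f_i(y_i,\xi_i)$ of all earlier periods, and on an independent random variable drawn at the start.*

This includes the wealth-dependent policies of [4]. Dependence on past demands must be excluded, since they determine $x_t$ and would turn every policy into an $(s,S)$ policy.

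## 3 The case with fair side bets

In this section the retailer may make a bet before ordering in each period. A bet is an integrable random variable with conditional mean zero, independent of present and future demands. Its outcome is observed and added to $w_t$. The pair $(s_t,S_t)$ may depend on these outcomes.

### 3.1 A dynamic programming model

Let $V_{T+1}(x,w)=U(w)$. For $x,y\in[x_1-(t-1)\bar d,\bar y]$, define

$$\begin{aligned}
G_t(y,w)&=E\big[V_{t+1}(y-\xi_t,\,w+f_t(y,\xi_t))\big],\\
H_t(x,w)&=\min\Big\{G_t(x,w),\ \min_{x\le y\le\bar y}G_t(y,w+K)\Big\},\\
V_t(x,\cdot)&=\text{the convex envelope of }H_t(x,\cdot).
\end{aligned}\tag{3.1}$$

Thus $V_t(x,w)$ is the infimum of $E[H_t(x,w+b)]$ over two-point bets $b$. Without bets, one would put $V_t=H_t$.

By backward induction, each function $F$ in (3.1) is nondecreasing in $w$ and satisfies, for some constant $C$,

$$U(w-C)\le F(x,w)\le U(w+C),\qquad F(x,w)\le F(x',w+C|x-x'|). \tag{3.2}$$

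Since $V_t$ and $G_t$ are finite and convex in $w$, all these functions are continuous.

For $\lambda\in[0,1]$, write $x^\lambda=(1-\lambda)x^0+\lambda x^1$, and similarly $w^\lambda$. A function $g$ is *$k$-convex* if $g(x^\lambda)\le(1-\lambda)g(x^0)+\lambda(g(x^1)+k)$ whenever $x^0\le x^1$. We use the following two-variable version.

**Definition 3.1** *A function $F(x,w)$ is jointly $K$-convex if, for all $x^0\le x^1$, all $w^0,w^1$ and all $\lambda\in[0,1]$,*

$$F(x^\lambda,w^\lambda)\le(1-\lambda)F(x^0,w^0)+\lambda F(x^1,w^1+K).$$

We need Scarf's lemma on a compact interval.

**Lemma 3.1** ([15]) *Let $k\ge0$. If $g$ is continuous and $k$-convex on $[\underline y,\bar y]$, then $h(x)=\min\{g(x),k+\min_{y\ge x}g(y)\}$ is $k$-convex.*

**Proof.** Let $x^0<x=x^\lambda<x^1$. We always have $h(x)\le h(x^1)+k$, so we may assume $h(x)>h(x^0)$.

Let $y^i\ge x^i$ be optimal levels at $x^i$, so that $g(y^i)\le h(x^i)$. Then $y^0<x$, since otherwise $h(x)\le h(x^0)$. Hence $x=(1-\nu)y^0+\nu y^1$ with $\nu\le\lambda$, and

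$$h(x)\le g(x)\le(1-\nu)h(x^0)+\nu\,(h(x^1)+k).$$

The right side increases with $\nu$, so $\nu$ may be replaced by $\lambda$. ■

**Theorem 3.1** *Let Assumption 2.1 hold, and let $U$ be convex and nondecreasing. With side bets, the optimal value of (2.2) is $V_1(x_1,w_1)$, and every $G_t$ and $V_t$ is jointly $K$-convex.*

*There are Borel functions $s_t\le S_t$ with the following property. If $w$ is the accumulated cost after the bet, then at every stock level $x$ it is optimal to order up to $S_t(w)$ if $x<s_t(w)$, and otherwise not to order. This rule, combined with two-point bets, comes within any $\epsilon>0$ of the optimal value.*

**Proof.** The function $V_{T+1}$ is jointly $K$-convex. Suppose $V_{t+1}$ is. Convexity of $f_t$ and monotonicity of $V_{t+1}$ in $w$ show that $G_t$ is jointly $K$-convex.

Write $\hat F(x,z)=\inf_w\{F(x,w)-zw\}$. By (3.2), $\hat G_t$, $\hat H_t$ and $\hat V_t$ are finite and continuous in $x$ exactly when $z$ belongs to

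$$\mathcal Z=\{z:\inf_w(U(w)-zw)>-\infty\}\subset[0,\infty).$$

Fix $z\in\mathcal Z$. In the inequality of Definition 3.1 for $G_t$, subtract $zw^\lambda$ and minimize over $w^0$ and $w^1$. This shows that $\hat G_t(\cdot,z)$ is $zK$-convex. Passing to the convex envelope does not change the transform, so

$$\hat V_t(x,z)=\hat H_t(x,z)=\min\Big\{\hat G_t(x,z),\ zK+\min_{y\ge x}\hat G_t(y,z)\Big\}. \tag{3.3}$$

By Lemma 3.1, $\hat V_t(\cdot,z)$ is $zK$-convex. Therefore each function $\hat V_t(x,z)+zw$ is jointly $K$-convex in $(x,w)$. Since $V_t$ is finite and convex in $w$, it is the supremum of these functions over $z\in\mathcal Z$. Hence $V_t$ is jointly $K$-convex, which completes the induction.

Let $S=S_t(w)$ be the smallest minimizer of $G_t(\cdot,w+K)$. Let $s=s_t(w)$ be the smallest $x\le S$ with $G_t(x,w)\le G_t(S,w+K)$. Both are Borel functions of $w$. For $x<s$, ordering up to $S$ is optimal by definition. For $s\le x<y$, write $x=(1-\lambda)s+\lambda y$. Then

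$$G_t(x,w)\le(1-\lambda)G_t(s,w)+\lambda G_t(y,w+K)\le G_t(y,w+K),$$

so not ordering is optimal.

Finally, (3.1) and Jensen's inequality show that the expectation of $V_t(x_t,w_t)$ is nondecreasing in $t$ under every policy. Thus $E[U(J)]\ge V_1(x_1,w_1)$. Conversely, use the rule above, with two-point bets that attain $V_t$ to within $\epsilon/T$. By continuity, finitely many bets suffice on the compact set of states reachable in each period. The resulting policy is measurable and $\epsilon$-optimal. ■

### 3.2 A model with CVaR constraints

**Corollary 3.1** *With side bets, for every policy $\pi$ and every $\epsilon>0$ there is an $(s,S)$ policy whose expected cost and $\mathrm{CVaR}_\beta$ each exceed those of $\pi$ by at most $\epsilon$.*

**Proof.** Let $\alpha$ attain the minimum in (2.1) for $\pi$. Consider the pairs $(E[J],E(J-\alpha)_+)$ of $(s,S)$ policies with bets. They form a convex set, because initial randomization is allowed. Let $\mathcal S$ be the closure of the sum of this set and $\mathbb R_+^2$.

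If the pair of $\pi$ were outside $\mathcal S$, some $\lambda_0,\lambda_1\ge0$ would separate it strictly from $\mathcal S$. This contradicts Theorem 3.1 for $U(w)=\lambda_0w+\lambda_1(w-\alpha)_+$. The claim follows by using the same $\alpha$ in (2.1). ■

**Remark 3.1** Take $U(w)=w_+$ and finite-valued demands. Then $\mathcal Z=[0,1]$ and $\hat V_{T+1}=0$ on $\mathcal Z$. The formula for the conjugate of a sum [13, Theorem 16.4] gives

$$\hat G_t(y,z)=\max\big\{E[Zf_t(y,\xi_t)+\hat V_{t+1}(y-\xi_t,Z)]:\ Z=Z(\xi_t)\in[0,1],\ E[Z]=z\big\}.$$

Together with (3.3), this is the risk-level recursion of [5]. The infimum of $\mathrm{CVaR}_\beta$ with bets is $w_1+\hat V_1(x_1,1-\beta)/(1-\beta)$. So the discrepancy found in [9] equals, in our model, the value of being allowed to bet.

## 4 The case without side bets

### 4.1 The main results

We call an instance *simple* if its demands are independent and finite-valued, and $f_t(y,\xi)=g_t(y-\xi)$ with $g_t$ nonnegative, convex and piecewise linear.

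**Theorem 4.1** *Let $U:\mathbb R\to\mathbb R$ be convex and nondecreasing, and suppose that bets are not available.*

*(i) If $U$ is affine or exponential, an $(s,S)$ policy solves (2.2) in every instance satisfying Assumption 2.1.*

*(ii) In every such instance, and for any $U$, there is an $(s,S)$ policy $\sigma$ with $E[U(J^\sigma)]\le E[U(J^\pi+KT)]$ for all policies $\pi$.*

*(iii) If $U$ is neither affine nor exponential, there are $\delta,K_0>0$ with the following property. For each $K\in(0,K_0]$ there are a simple instance with $T\le1/K$ and a policy $\pi$ such that*

$$E[U(J^\sigma)]>E[U(J^\pi+\delta)]\quad\text{for every }(s,S)\text{ policy }\sigma .$$

In (iii) the monetary loss exceeds $\delta\ge\delta KT$, which matches (ii) up to a constant. Parts (i) and (ii) are essentially known [4, 15].

**Theorem 4.2** *For every $\beta\in(0,1)$ there are $\delta,K_0>0$ with the following property. For each $K\in(0,K_0]$ there are a simple instance with $T\le1/K$ and a threshold $\mu$ such that, without bets, some policy has $\mathrm{CVaR}_\beta(J)\le\mu-\delta$, while no $(s,S)$ policy is feasible for (2.1).*

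One fixed charge can create only a non-convexity of order $K$. The main step in the proofs is to make about $1/K$ of these non-convexities add up at a single point.

### 4.2 Construction of a non-convex value function

We use three operations on continuous nondecreasing functions $F$ of the accumulated cost. Section 4.3 implements them by inventory periods.

- A *risk stage*, with $Z$ bounded, maps $F$ to $E[F(w+Z)]$.
- A *hedging stage* maps $F$ to $\min_{0\le u\le1}\{pF(w+a_1+u)+(1-p)F(w+a_2-u)\}$.
- An *insurance stage*, with $Y,\eta>0$ and $\varepsilon\in(0,1)$, maps $F$ to

$$\min\big\{(1-\varepsilon)F(w)+\varepsilon F(w-Y),\ \ (1-\varepsilon)F(w+K)+\varepsilon F(w+K-Y-\eta)\big\}. \tag{4.1}$$

In (4.1), paying $K$ lowers the cost of a rare outcome by $\eta$. All three operations preserve pointwise order and commute with shifts of $w$. We write $A_F=F''/F'$ wherever $F'>0$.

**Lemma 4.1** *Let $U$ be neither affine nor exponential. A risk stage, a hedging stage and a second risk stage transform $U$ into a smooth, convex, nondecreasing function $F_0$ such that:*

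*(a) $F_0'$ and $F_0''$ are bounded on every left half-line;*

*(b) there are $\underline w<w^*$ with $F_0'(\underline w)>0$ and $A_{F_0}(\underline w)>A_{F_0}(w^*)$.*

**Proof.** Let $U_k\to U$ be convolutions of $U$ with smooth densities whose supports shrink to zero. If $A_{U_k}$ equals a constant $\lambda_k$ on $\{U_k'>0\}$, then $U_k$ is affine or exponential on $\mathbb R$.

This cannot hold for all $k$. Indeed, choose $v$ with $U(v+1)>U(v)$. Then

$$e^{\lambda_k}=\frac{U_k(v+2)-U_k(v+1)}{U_k(v+1)-U_k(v)}$$

would converge, and $U$ would itself be affine or exponential.

So for some $\tilde U=U_k$ there are points $a_1,a_2$ with $\tilde U'(a_i)>0$ and $A_{\tilde U}(a_1)<A_{\tilde U}(a_2)$. Choose $p\in(0,1)$ with $p\tilde U'(a_1)=(1-p)\tilde U'(a_2)$, and put

$$\Gamma(u,w)=p\tilde U(w+a_1+u)+(1-p)\tilde U(w+a_2-u).$$

This function is jointly convex. At $(0,0)$ it satisfies

$$\Gamma_u=0,\qquad\Gamma_{uu}>0,\qquad\Gamma_{uw}=p\tilde U'(a_1)\big(A_{\tilde U}(a_1)-A_{\tilde U}(a_2)\big)<0 .$$

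By the implicit function theorem, the unconstrained minimizer $u(w)$ is smooth near $w=0$ and passes through zero with positive slope. The minimum over $u\in[0,1]$ is therefore attained at $0$ for small $w<0$, and at $u(w)$ for small $w>0$.

The convex function $\bar U(w)=\min_{0\le u\le1}\Gamma(u,w)$ is thus $C^1$ near zero, with $\bar U'(0)>0$ and

$$\bar U''(0+)=\Gamma_{ww}-\Gamma_{uw}^2/\Gamma_{uu}<\Gamma_{ww}=\bar U''(0-).$$

Hence $\log\bar U'$ is not convex near zero.

Let $F_0$ be the convolution of $\bar U$ with a smooth density of sufficiently small support. Then $\log F_0'$ is not convex near zero either, which gives (b). Property (a) holds because the slopes of $\bar U$ are bounded on left half-lines. ■

**Lemma 4.2** *Let $F_0$ and $w^*$ be as in Lemma 4.1, and put $m=F_0'(w^*)>0$. There are $r,\gamma>0$ such that, for every sufficiently small $K>0$, at most $1/(4K)$ insurance stages transform $F_0$ into a function $M$ satisfying*

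$$\tfrac12M(w^*-r)+\tfrac12M(w^*+r)\le M(w^*)-\gamma. \tag{4.2}$$

*Moreover, the slopes of $M$ on $[w^*-4r,w^*+4r]$ lie in $[m/2,2m]$.*

**Proof.** Set

$$Y=w^*-\underline w,\qquad B=F_0(\underline w)-F_0(\underline w-\eta),\qquad\Delta=F_0'(\underline w)-F_0'(\underline w-\eta).$$

As $\eta\downarrow0$, we have $\Delta/B\to A_{F_0}(\underline w)$. We may therefore fix $\eta>0$ such that

$$\kappa:=m\Delta/B-F_0''(w^*)>0.$$

Let $\tau\le1/4$ be small, let $K\le\tau/2$, and put $N=\lfloor\tau/K\rfloor$. We construct $F_1,\dots,F_N$ by (4.1), using probabilities at most $C_0K$, where $C_0=2m/B$. Below, $o(1)$ tends to zero with $\tau$, uniformly in $K\le\tau/2$ and $n\le N$.

*Estimates on $F_n$.* Suppose $F_n$ has been constructed. It is the minimum, over the finitely many deterministic strategies for $n$ stages, of functions

$$\varphi(w)=E[F_0(w+X)].$$

Here $X$ is the cost added by the strategy. We always have $X\le\tau$. Also $X\in[0,\tau]$ unless a rare outcome occurs, and this has probability at most $C_0\tau$.

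By Lemma 4.1(a), $\varphi'=F_0'+o(1)$ and $\varphi''=F_0''+o(1)$ on $[\underline w-\eta-1,w^*+1]$, uniformly over strategies. Two consequences follow.

- On this interval, both one-sided derivatives of $F_n$ equal $F_0'+o(1)$.
- A minimum of concave functions is concave, so $F_n(w)-\frac12(F_0''(w^*)+o(1))w^2$ is concave on $[w^*-\tau,w^*+\tau]$.

In particular,

$$F_n'((w^*+K)+)\le F_n'(w^*+)+K\big(F_0''(w^*)+o(1)\big). \tag{4.3}$$

*The next stage.* Choose $\varepsilon$ so that the two alternatives in (4.1) have equal value at $w^*$. This means

$$\frac{\varepsilon}{1-\varepsilon}=\frac{F_n(w^*+K)-F_n(w^*)}{F_n(\underline w)-F_n(\underline w+K-\eta)}=K\Big(\frac mB+o(1)\Big). \tag{4.4}$$

For small $\tau$ we obtain $0<\varepsilon\le C_0K$, so the construction continues.

*Growth of the kink.* Let $j_n=F_n'(w^*-)-F_n'(w^*+)$, so that $j_0=0$. At $w^*$, the left derivative of $F_{n+1}$ is at least that of the first alternative in (4.1). Its right derivative is at most that of the second. Using (4.3) and (4.4), we obtain

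$$\begin{aligned}
j_{n+1}&\ge(1-\varepsilon)\big[j_n-K(F_0''(w^*)+o(1))\big]+\varepsilon\big(\Delta+o(1)\big)\\
&=(1-\varepsilon)\big[j_n+K(\kappa+o(1))\big].
\end{aligned}$$

Fix $\tau$ so small that $\kappa+o(1)\ge\kappa/2$, that $C_0\tau\le1/2$, and that the slopes of $F_N$ on $[w^*-4\tau,w^*+4\tau]$ lie in $[m/2,2m]$. The product of the factors $1-\varepsilon$ is then at least $1/2$. Since $NK\ge\tau/2$, we get

$$j_N\ge j:=\kappa\tau/8 .$$

Put $M=F_N$. There is a constant $C>0$, independent of $K$, such that $M(w)-Cw^2$ is concave on $[w^*-1,w^*+1]$. Thus, for $0<r\le\tau$,

$$M(w^*-r)+M(w^*+r)\le2M(w^*)-jr+2Cr^2 .$$

Take $r=\min\{\tau,j/(4C)\}$ and $\gamma=jr/4$. ■

We next convert non-convexity in cost into non-convexity in stock. Fix $\vartheta\in(0,1/2]$ with $16m\vartheta r\le\gamma$. Define

$$I=[w^*-\vartheta r,\,w^*+\vartheta r],\qquad\delta_0=\vartheta\gamma/4,$$

and, for $|u|\le r$,

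$$G(u,w)=\tfrac12M(w+\vartheta u+u)+\tfrac12M(w+\vartheta u-u).$$

**Lemma 4.3** *For $w\in I$ and all sufficiently small $K\le\vartheta r$,*

$$G(0,w)\ge\min_{0\le u\le r}G(u,w+K)+\delta_0, \tag{4.5}$$

$$\min_{0\le u\le r}G(u,w+K)\ge\min_{|u|\le r}G(u,w+K)+\delta_0. \tag{4.6}$$

**Proof.** All arguments of $M$ lie within $5r/2$ of $w^*$. By (4.2) and the upper bound on the slopes,

$$G(0,w)-G(r,w+K)\ge\gamma-8m\vartheta r\ge\gamma/2 .$$

This proves (4.5).

Let $u^+$ minimize $G(\cdot,w+K)$ on $[0,r]$. Its value is at least $\gamma/2$ below $G(0,w+K)$. Since $G$ is $2m$-Lipschitz in $u$, we have $u^+\ge\gamma/(4m)$. Replacing $u^+$ by $-u^+$ interchanges the two arguments of $M$ and lowers each by $2\vartheta u^+$. It therefore lowers $G$ by at least $m\vartheta u^+\ge\delta_0$. ■

Inequality (4.5) says that one should order at stock $0$. Inequality (4.6) says that from a very low stock one should order up to a level below $0$. No $(s,S)$ rule does both.

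### 4.3 Realization by inventory periods

We temporarily allow $g_t$ to equal $+\infty$ outside a compact interval, and remove these bounds in Section 4.4. Three types of period are used.

*A two-outcome period.* Given $h,b,\ell>0$ and $a_1,a_2\in\mathbb R$, choose $P\ge0$ and $Q\ge\ell$ with $hP-bQ=a_1-a_2$. Let $g(x)=hx_++b(-x)_+$ on $[-Q,P+\ell]$. Demand equals $o-P$ or $o+Q$, with prescribed positive probabilities.

Finite cost forces $y=o+u$ with $0\le u\le\ell$. Up to a common constant, the charge is then $a_1+hu$ or $a_2-bu$.

*A risk period.* For finite-valued $Z$, let $g(x)=x_+$ on $[0,\max Z-\min Z]$, and let demand be $o-(Z-\min Z)$. Finite cost forces $y=o$, and the charge is $Z$ plus a constant.

*A positioning period.* Demand is zero, and $g$ equals zero at $o$ and $+\infty$ elsewhere. The stock is forced to equal $o$.

We choose each offset $o$ so large that demands are nonnegative and that $o$ exceeds every possible closing stock of the preceding period. An order is then compulsory, and its fixed charge is a constant. The storage bound $\bar y$ is taken above all these levels. This implements hedging stages and finite-valued risk stages.

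An insurance stage uses two periods with the *same* offset. The first is a positioning period. The second is a two-outcome period with

$$\ell=1,\qquad a_1=0,\qquad a_2=-Y,\qquad b=\eta,\qquad h=e,$$

where $e>0$ is small. In the second period the retailer can keep $u=0$ for free, or pay $K$ for any $u\in(0,1]$. If the term $eu$ were absent, $u=1$ would be the best paid choice, giving (4.1).

We also round the two risks of Lemma 4.1 to finitely many values, with error at most $e$. Because the stages preserve order and commute with shifts, the resulting value function lies between $M(w-(N+2)e)$ and $M(w+(N+2)e)$. We choose $e$, depending on $K$, so small that $(N+2)e\le r$ and that (4.5) and (4.6) still hold with gap $\delta_0/2$. We keep the notation $M$ and $G$.

The *basic instance* consists of the following periods, in time order.

1. The initial stock is $c+r$, for a large number $c$. The cost function is identically zero. Demand is $0$, $r$ or $3r$, with equal probabilities.
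2. A two-outcome period permits $y=c+u$ with $|u|\le r$. Up to a constant, it charges $\vartheta u+u$ or $\vartheta u-u$, with equal probabilities.
3. The stages that produce $M$ follow: the $N$ insurance stages, a risk stage, the hedging stage and a risk stage, in reverse order of their construction.

There are $2N+5$ periods. Let $w$ be the sum of $w_1$ and all the constant charges. We can give $w$ any value by choosing $w_1$.

A policy of finite cost cannot order in period 1, because demand may be zero and period 2 requires $y\le c+r$. Period 2 therefore starts with stock $c+r$, $c$ or $c-2r$. Call these outcomes *high*, *middle* and *low*. The optimal value after choosing $c+u$ is $G(u,w)$ if no order is placed, and $G(u,w+K)$ otherwise.

Let $\mathcal C$ be the set of deterministic policies whose decisions in period 2 satisfy

$$y(\text{middle})=x(\text{middle})\quad\text{or}\quad y(\text{low})\ge x(\text{middle}). \tag{4.7}$$

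The past charges are identical in the three outcomes. Hence every deterministic $(s,S)$ policy uses the same pair in all three, and belongs to $\mathcal C$. Each outcome has probability $1/3$, so (4.5) and (4.6) yield

$$\min_{\mathcal C}E[U(J)]\ge\min E[U(J)]+\delta_0/6\qquad\text{for }w\in I. \tag{4.8}$$

### 4.4 Proofs of the main results

**Proof of Theorem 4.1.** (i) For affine or exponential $U$, induction shows that $H_t(x,\cdot)$ is of the same type. It is therefore convex, so $V_t=H_t$. The rule of Theorem 3.1 is then optimal without bets.

(ii) When $K=0$, Theorem 3.1 shows that $G_t$ is jointly convex. So is $H_t$, and again no bets are needed. Let $J_0$ be total cost without the fixed charges, and let $\sigma$ be the resulting optimal rule for $E[U(J_0+KT)]$. It satisfies Definition 2.1, and

$$E[U(J^\sigma)]\le E[U(J_0^\sigma+KT)]\le E[U(J_0^\pi+KT)]\le E[U(J^\pi+KT)].$$

(iii) Take the basic instance with $w=w^*$, and let $\pi$ be an optimal policy. In each cost function, replace the infinite values by extending its finite formula to $\mathbb R$ and adding $n$ times the distance to its interval. This gives a simple instance, in which $\pi$ has the same cost as before.

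A deterministic policy is a vector of stock levels on a finite scenario tree. These vectors form a compact set, and (4.7) defines a closed subset $\mathcal C$. The set $\mathcal C$ contains all deterministic $(s,S)$ policies for every $n$, since the cost function of period 1 remains zero.

The objective is lower semicontinuous in the policy. Since $U(v)\to\infty$ as $v\to\infty$, it increases with $n$ to the objective with infinite penalties. By compactness, its minimum over $\mathcal C$ converges to the left side of (4.8). Thus, for large $n$,

$$E[U(J^\sigma)]\ge E[U(J^\pi)]+\delta_0/12$$

for every deterministic $(s,S)$ policy $\sigma$. Averaging over the initial random variable gives the same bound for randomized ones.

The insurance stages add at most $\tau+Ne$ on every path, and all other stages add bounded amounts. Hence $J^\pi$ has an upper bound independent of $K$. Since $U$ is Lipschitz on left half-lines, there is a $\delta>0$, independent of $K$, with

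$$E[U(J^\pi+\delta)]<E[U(J^\pi)]+\delta_0/12 .$$

Finally, $T\le1/(2K)+5\le1/K$ for small $K$. ■

**Proof of Theorem 4.2.** Put $\theta=1-\beta$ and construct the basic instance for $U(w)=w_+$. We must also control the choice of $\alpha$ in (2.1).

Add two periods at the beginning. The first is a risk period with $Z$ uniform on the grid $\{0,\vartheta r,2\vartheta r,\dots,\Lambda\}$. The second positions the stock at $c+r$. Let $\mathcal C$ now impose (4.7) after each value of $Z$.

Choose $w_1$ to cancel the constant charges. For every policy of finite cost we then have

$$J=Z+X,\qquad E|X|\le C_1,$$

where $C_1$ is independent of $K$ and $\Lambda$. Indeed, the expected number of rare outcomes is at most $C_0\tau$, and the remaining contributions to $X$ have bounded total. Define

$$\Psi(\pi,\alpha)=\alpha+\frac{E(J^\pi-\alpha)_+}{\theta},\qquad\psi(\alpha)=\alpha+\frac{E(Z-\alpha)_+}{\theta}.$$

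These differ by at most $C_1/\theta$. Let $\Psi^*$ be the minimum of $\Psi$, which is the optimal CVaR.

As $\Lambda\to\infty$, the convex functions $a\mapsto\psi(a\Lambda)/\Lambda$ converge to a convex function whose unique minimizer is $a=\beta\in(0,1)$. We can therefore fix $\Lambda$, independently of $K$, so that

$$\psi(\alpha)\ge\min\psi+2C_1/\theta+1\qquad\text{whenever }\alpha+w^*\notin[0,\Lambda].$$

For these $\alpha$, every policy has $\Psi\ge\Psi^*+1$.

If $\alpha+w^*\in[0,\Lambda]$, some grid point $z$ satisfies $z-\alpha\in I$. Given $Z=z$, the remaining problem is the basic instance with $w=z-\alpha$. By (4.8), every policy in $\mathcal C$ has

$$\Psi\ge\Psi^*+\frac{\delta_0}{6\theta\,(1+\Lambda/(\vartheta r))}.$$

Combining the two cases, $\Psi\ge\Psi^*+3\delta$ on $\mathcal C\times\mathbb R$, for some $\delta>0$ independent of $K$.

Now pass to finite penalties as in the preceding proof. Since $J\ge w_1$, we have $\Psi\ge\max\{\alpha,\alpha+(w_1-\alpha)/\theta\}$. So $\alpha$ can be confined to a compact set independent of $n$, and the same compactness argument applies.

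For large $n$, we obtain $\Psi\ge\Psi^*+2\delta$ on $\mathcal C\times\mathbb R$. For each fixed $\alpha$, this bound is preserved by randomization. Thus every $(s,S)$ policy has CVaR at least $\Psi^*+2\delta$, while some policy attains $\Psi^*$. Take $\mu=\Psi^*+\delta$. The horizon is $2N+7\le1/K$ for small $K$. ■

## 5 A numerical example

The instances of Section 4 are non-stationary. For the fixed-threshold subproblem of CVaR, the $(s,S)$ structure already fails with stationary data and two periods.

**Example 5.1** *Let $T=2$, $K=4$, $w_1=0$, $\bar y=400$ and $U(w)=(w-206)_+$. In both periods, $g(x)=3x_++(-x)_+$, and demand equals $0$, $120$ or $400$ with probabilities $1/8$, $6/8$ and $1/8$. Without bets, ordering in period 1 is strictly optimal at stock $45$ and strictly suboptimal at stock $43$.*

To verify this, let $B$ denote the unspent part of the budget $206$. For $B\le206$,

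$$q(B):=\min_y\,8E\big(g(y-\xi)-B\big)_+=\max\{640-8B,\ 640-4B,\ 400-4B/3\}.$$

The respective minimizers are $120$, $120-B$ and $B/3$.

Let $Q(y,B)$ be $64$ times the optimal expected overrun, when the first level is $y$ and the budget after the first fixed charge is $B$. For each first demand, we compare ordering with not ordering in period 2. Adding the three weighted contributions gives

$$Q(43,206)=332+1400+1880=3612,$$

$$Q(45,206)=372+1384+1864=3620.$$

Now suppose a first order is placed up to $y\in[43,78]$. Ordering again is optimal after every demand, and

$$Q(y,202)=q(198-3y)+6q(78+y)+q(y-202)=\max\{8y+3088,\ 3880-4y\}.$$

The minimum is $3616$, attained at $y=66$.

For $y\ge78$, drop the second fixed charge and the restriction against disposing of stock. Using $g(x)\ge-x$ and the formula for $q$, we obtain $Q(y,202)\ge8y+2992\ge3616$.

The best first order therefore has value $3616$ from either initial stock. Since $3612<3616<3620$, the claim follows.

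## 6 Conclusion

For convex nondecreasing disutilities of total cost, Scarf's theorem holds in all instances exactly when the disutility is affine or exponential. Allowing the parameters to depend on past costs does not repair it, and a feasible CVaR constraint can rule out every $(s,S)$ policy. If zero-mean side bets are available, recursion (3.1) preserves joint $K$-convexity and the $(s,S)$ structure returns.

The general counterexamples use time-varying data. We have not determined which disutilities preserve the structure when costs and demand distributions are stationary, although Example 5.1 shows that some do not. Value at Risk constraints lead to non-convex disutilities and are not covered by our results.
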